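# ONE ESTIMATOR IS MINIMAX ON EVERY DEPENDENCY GRAPH UNDER HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk bounds for dependent, heavy-tailed losses usually start by coloring a dependency graph. They take the graph as an input and are known to be sharp only for block structures. We ask: *what is the best possible guarantee on a given graph, and must the learner know the graph to attain it?* Under a pooled $q$-th moment bound, $q\in(1,2]$, we prove upper and lower bounds on the excess risk that match up to absolute constants on every graph, including in the confidence level and the number of candidates. A single clipped mean attains them without being told any of these three. The rate is given by a variational quantity. Bounding it by a linear program improves the coloring and fractional-cover theorems of Anonymous (2026) under their own moment condition, and gives an explicit minimax rate for all perfect graphs. On a dense random graph with $N$ vertices, every cover certifies only $O(\log N)$ units of evidence. We show that the true count at fixed confidence has order $N^{q/(4q-4)}$ for $q>4/3$ and $N/\log N$ for $q<4/3$.

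## 1 INTRODUCTION

A predictor evaluated on $n$ observations with $m$ coordinates each leaves a table of $N=nm$ losses. How accurately $M$ predictors can be compared depends on the tails of these losses and on their dependency graph $G$.

The strongest guarantee we know for this problem is due to Anonymous (2026). Cover $G$ by independent sets $I_1,\dots,I_S$ with *exact* weights $\lambda_j>0$, meaning $\sum_{j:v\in I_j}\lambda_j=1$ for every vertex $v$. If the centered $q$-th moment on each set is at most $V_q$, a weighted average of Catoni estimates has, with probability $1-\delta$, stochastic error at most

$$
C_qV_q^{1/q}\left(\frac{\log(2SM/\delta)}{N^{\rm frac}_{\rm eff}}\right)^{a},\qquad a=\frac{q-1}{q},\qquad N^{\rm frac}_{\rm eff}=\left(\frac{N}{\sum_j\lambda_j|I_j|^{1/q}}\right)^{1/a}. \tag{1}
$$

Each set must have size at least of order $\log(2SM/\delta)$. Their Theorem 1 treats colorings, and their Theorem 2 treats general covers. Their lower bounds concern equal blocks at constant confidence, and general graphs are left open. This leads to our question:

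*How much evidence does an arbitrary dependency graph contain, and can it be extracted without knowing the graph?*

We clip the losses at the highest level for which their empirical moment stays within a constant factor of the assumed bound. The difficulty is to control the resulting bias on a graph about which nothing is assumed. We show that if the data force a low clipping level with noticeable probability, then rescaled independent copies of the data can be assembled into an instance, on the same graph, that is hard for every method. The bias therefore never exceeds the order of the minimax error.

**Contributions.**

1. **A minimax bound for every graph.** One estimator satisfies an upper bound (Theorem 1) that no selection rule can improve by more than an absolute constant (Theorem 3).
2. **An explicit improvement of the cover bound.** Under the moment condition behind (1), we replace (1) by a concave program whose value is never larger, up to an absolute constant (Theorem 2). The number of sets disappears from the logarithm and from the size requirement. For colorings of perfect graphs, the program is the minimax rate (Theorem 4).
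3. **A tail-dependent phase law.** On random graphs the evidence count is exponentially larger than any cover count, and its exponent changes form at $q=4/3$ (Theorem 5).

## 2 RELATED WORK AND POSITIONING

**Heavy-tailed estimation.** For independent data, optimal rates are known from Catoni (2012), Devroye et al. (2016) and Chen et al. (2021). Van Parys and Zwart (2026) study sharp constants. Devroye et al. also show that variance information allows one estimator to serve many confidence levels. Lugosi and Mendelson (2021) analyze trimmed means, and Wang et al. (2021) choose a clipping level from an empirical censored moment. The idea of modifying a sample until it obeys a moment bound, and then applying Hölder's inequality to the modified entries, comes from the resilience framework (Steinhardt et al., 2018; Zhu et al., 2022).

**Dependency graphs.** Janson (2004) combines independent sets through Hölder's inequality, and we use his device in Theorem 2. Zhang (2021) uses covers by forests for bounded-difference functions. Park et al. (2026) obtain minimax rates on bounded-degree graphs for a different target, a weighted covariance of bounded variables.

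**Positioning.** We take the residual-field model and the language of evidence counts from Anonymous (2026). Our main new step is to compare the clipping bias directly with the minimax error. This comparison needs no concentration inequality for the graph, so it applies even where the sharp inequality is unknown.

## 3 RESIDUAL FIELDS, POOLED MOMENTS, AND CLIPPED ESTIMATION

### 3.1 Risk and moment conditions

Let $\mathcal V=[n]\times[m]$, and write $\bar x=N^{-1}\sum_vx_v$ and $x(I)=\sum_{v\in I}x_v$. A random vector indexed by $\mathcal V$ is a **$G$-field** if its restrictions to two disjoint vertex sets are independent whenever no edge joins those sets. Coordinatewise measurable maps preserve $G$-fields, and so do sums of independent $G$-fields. The entries on an independent set are mutually independent.

Each $\theta\in\Theta$ has a $G$-field of losses $X(\theta)$ with risk $R(\theta)=\mathbb E\bar X(\theta)$. The entries may have different laws and means. We select from a set $\Theta_\eta$ of $M$ candidates, and put $R^*=\inf_\Theta R$ and $\omega(\eta)=\min_{\Theta_\eta}R-R^*$. Throughout,

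$$
0<\delta\le\tfrac12,\qquad \varepsilon=\frac{\delta}{6M},\qquad \Lambda=\log(1/\varepsilon).
$$

The constants $c,C>0$ are absolute and may change between statements.

Fix nonempty *groups* $I_1,\dots,I_S$ covering $\mathcal V$, and weights $\beta_j>0$ with $\sum_j\beta_j=1$. The groups need not be independent sets. Our **pooled condition** is that each candidate has centers $c_j=c_j(\theta)$ such that

$$
\sum_j\frac{\beta_j}{|I_j|}\sum_{v\in I_j}\mathbb E|X_v(\theta)-c_j|^q\le V_q. \tag{2}
$$

With one group, (2) makes no reference to the graph. Anonymous (2026) assumes the **set-wise condition**

$$
\max_j\frac1{|I_j|}\sum_{v\in I_j}\mathbb E|X_v(\theta)-R_j(\theta)|^q\le V_q,\qquad R_j(\theta)=\frac1{|I_j|}\sum_{v\in I_j}\mathbb EX_v(\theta), \tag{3}
$$

which implies (2) for every $\beta$. Define

$$
\pi_v=\sum_{j:v\in I_j}\frac{\beta_j}{|I_j|},\qquad \|x\|_\pi^q=\sum_v\pi_v|x_v|^q,\qquad s_v=(N\pi_v)^{1/(q-1)},\qquad \nu_v=\frac1{Ns_v}.
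$$

With one group, $s_v=1$ and $\pi_v=\nu_v=1/N$.

### 3.2 Clipping to a moment budget

Write $[x]_t=\operatorname{sign}(x)\min(|x|,t)$. For each candidate, let $\widehat c_j$ be the lower median of group $j$, or $c_j$ itself if it is known. Set

$$
\widehat b_v=\frac1{\pi_v}\sum_{j:v\in I_j}\frac{\beta_j\widehat c_j}{|I_j|},\qquad W_v(t)=[X_v-\widehat b_v]_{t/s_v}.
$$

Let $\widehat t$ be the largest $t\in[0,\infty]$ with $\|W(t)\|_\pi\le19V_q^{1/q}$. Our estimator and selection rule are

$$
\widehat R(\theta)=\frac1N\sum_v\big(\widehat b_v+W_v(\widehat t)\big),\qquad \widehat\theta\in\arg\min_{\Theta_\eta}\widehat R. \tag{4}
$$

Given the groups and weights, (4) uses only $q$ and $V_q$.

## 4 THE OPTIMAL EVIDENCE COUNT AND ITS RISK GUARANTEES

**Definition 1 (Graph radius).** For $0<u\le1/12$, let $\rho(G,u)$ be the smallest $t\ge0$ such that

$$
\mathbb P\big(|\bar\xi|>t,\ \|\xi\|_\pi\le1\big)\le u
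$$

for every bounded, centered $G$-field $\xi$ with $\mathbb E\|\xi\|_\pi^q\le1$. The *optimal evidence count* is $N^\star=\Lambda/\rho(G,\varepsilon)^{1/a}$.

The radius measures the fluctuations of a plain average on samples whose empirical moment is not inflated. It is finite because the ball is bounded, and the minimum exists by right-continuity of tail probabilities. A random sign at one vertex shows that it is positive.

**Theorem 1 (Graph-free master bound).** *Assume (2) and one of the following:*

*(a) the centers are known;*

*(b) there is one group and $\rho(G,\varepsilon)\le1/64$;*

*(c) every group is an independent set of size at least $4\Lambda$.*

*Then, with probability at least $1-\delta$, we have $\max_{\Theta_\eta}|\widehat R-R|\le CV_q^{1/q}\rho(G,\varepsilon)$, and hence*

$$
R(\widehat\theta)-R^*\le\omega(\eta)+2CV_q^{1/q}\left(\frac{\Lambda}{N^\star}\right)^a. \tag{5}
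$$

The proof is in Appendix A. The same estimator satisfies (5) for every valid graph and every admissible $\delta$, so it benefits from independence that nobody has certified.

### 4.1 An explicit refinement of fractional covers

Let

$$
Q_\Lambda=\{y\in[0,1]^{\mathcal V}:\ y(I)\le\Lambda\text{ for every independent set }I\}.
$$

When the groups carry exact weights $\lambda_j$, define

$$
\Phi=\max_{y\in Q_\Lambda}\frac1N\sum_j\lambda_j|I_j|^{1/q}\,y(I_j)^a. \tag{6}
$$

**Theorem 2 (Packing bound).** *For any groups and weights,*

$$
\rho(G,\varepsilon)\le7\Big(\max_{y\in Q_\Lambda}\sum_v\nu_vy_v\Big)^a. \tag{7}
$$

*Suppose further that the groups form an exact cover by independent sets of size at least $4\Lambda$, and that (3) holds. There is a choice of $\beta$ for which, with probability at least $1-\delta$,*

$$
R(\widehat\theta)-R^*\le\omega(\eta)+CV_q^{1/q}\Phi\le\omega(\eta)+CV_q^{1/q}\left(\frac{\log(6M/\delta)}{N^{\rm frac}_{\rm eff}}\right)^a. \tag{8}
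$$

*The outer bound already holds for $\beta_j\propto\lambda_j|I_j|^{1/q}$.*

Thus (1) corresponds to keeping only the $S$ constraints $y(I_j)\le\Lambda$ of $Q_\Lambda$. The optimized $\beta$ depends on $G$ and $\Lambda$, whereas the last choice depends only on the cover and $q$. The proof is in Appendix B.

### 4.2 Unknown tail index and scale

One number determined by the graph can replace knowledge of both $q$ and $V_q$. Take one group, write $\rho_q$ for the radius at exponent $q$, and set

$$
p_G=2\inf_{q\in(1,2]}\big(22\rho_q(G,\varepsilon)\big)^{q/(q-1)}.
$$

**Proposition 1 (Winsorization).** *Suppose $p_G<1/8$, and let $r=\lfloor4p_GN\rfloor$. Clip each loss field to the interval between its order statistics of ranks $r+1$ and $N-r$, then average. This estimator satisfies the conclusions of Theorem 1 for every pair $(q,V_q)$ for which (2) holds.*

## 5 CAN ANY RULE DO BETTER? LOWER BOUNDS AND PHASE LAWS

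In this section $M\ge2$, $\delta\le1/100$ and $\Theta=\Theta_\eta$. Selection rules may be randomized and may know every parameter of the model.

**Theorem 3 (Lower bound on every graph).** *Fix any graph, groups and weights. For every rule $\widetilde\theta$, there are $M$ bounded, nonnegative $G$-fields satisfying (2), with one known common center, such that*

$$
\mathbb P\Big(R(\widetilde\theta)-R^*\ge cV_q^{1/q}\rho(G,\varepsilon)\Big)>\delta.
$$

So (5) is minimax in each of the cases (a)–(c). The restriction in (b) excludes only problems where no rule can guarantee an error below a constant multiple of $V_q^{1/q}$.

There is also an explicit lower bound under the stronger condition (3). Let $\iota(G)$ be the least $r\ge1$ with the following property: every $y\ge0$ satisfying $y(I)\le1$ on all independent sets is a nonnegative combination of clique indicators of total weight at most $r$. This is the imperfection ratio of Gerke and McDiarmid (2001). It equals 1 for perfect graphs (Lovász, 1972; Chvátal, 1975).

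**Theorem 4 (Explicit lower bound).** *Let the groups partition $\mathcal V$, with $\lambda_j=1$. For every rule $\widetilde\theta$, there are $M$ bounded, nonnegative $G$-fields satisfying (3), and also (2) with center zero, such that*

$$
\mathbb P\Big(R(\widetilde\theta)-R^*\ge cV_q^{1/q}\iota(G)^{-a}\Phi\Big)>\delta.
$$

In particular, $V_q^{1/q}\Phi$ is the minimax rate under (3) for every coloring of a perfect graph whose classes have size at least $4\Lambda$.

Let $\operatorname{cl}_k(G)$ be the largest number of vertices covered by $k$ cliques. For comparability graphs, this is the chain invariant of Greene (1976).

**Corollary 1 (Perfect graphs).** *For one group and a perfect graph, up to absolute constants,*

$$
\rho(G,\varepsilon)\asymp\big(\operatorname{cl}_{\lceil\Lambda\rceil}(G)/N\big)^a.
$$

For blocks of unequal sizes, only the $\lceil\Lambda\rceil$ largest blocks matter. For at least $\Lambda$ equal blocks of size $r$, the rate is $V_q^{1/q}(r\log(M/\delta)/N)^a$. This supplies the dependence on $M$ and $\delta$ missing from the earlier block lower bounds.

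Far from perfect graphs, covers can miss almost all the evidence.

**Theorem 5 (Random-graph phase law).** *Take one group and fix $q\in(1,2]\setminus\{4/3\}$. Include each edge of $G$ independently with probability $1/2$, and put*

$$
r_N=\max\{N^{-1/4},(\log N/N)^a\}.
$$

*With probability tending to one over $G$, every exact independent-set cover has $N^{\rm frac}_{\rm eff}\le2\log_2N$, while*

$$
c\,r_N\le\rho(G,\varepsilon)\le C_q\,r_N/\varepsilon.
$$

*Hence, for fixed $M$ and $\delta$,*

$$
N^\star\asymp\begin{cases}N/\log N,&1<q<4/3,\\ N^{q/(4q-4)},&4/3<q\le2.\end{cases}
$$

Above $4/3$, weak correlations spread over the whole graph determine the error. Below $4/3$, a large value shared by one clique determines it. Estimator (4) attains both rates without seeing an edge. The proofs for this section are in Appendices C and D.

## 6 ASSUMPTIONS AND SCOPE

The radius is a variational quantity, and we give no closed form or efficient algorithm for it on general graphs. Computing (4) does not require it, but reporting a confidence interval does require an upper bound such as (7). Our constants are large and have not been optimized.

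Theorem 3 concerns the pooled condition and uses entries with unequal means, as the residual-field model allows. It does not assert optimality for identically distributed entries. Under (3) with several color classes, our explicit bounds match only up to $\iota(G)^a$.

Theorem 1(a,b) and Theorem 3 use only closure under coordinatewise maps and independent sums. They therefore also hold, with the corresponding radius, for $k$-wise independent fields and for fields that are merely pairwise independent across non-edges.

## 7 CONCLUSION

Under a pooled moment bound, the graph radius determines the minimax error on an arbitrary dependency graph. Clipping to the moment budget attains this error without knowledge of the graph or the confidence level. Unions of cliques give the radius on perfect graphs. On random graphs, the evidence can be nearly linear in $N$ even though covers certify only a logarithmic amount.

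## A PROOF OF THE MASTER THEOREM

Write

$$
\nu(x)=\sum_v\nu_vx_v,\qquad \|x\|^q=\sum_v\nu_v|x_v|^q,\qquad \|\xi\|_*=(\mathbb E\|\xi\|^q)^{1/q}.
$$

We have $\nu_vs_v=1/N$ and $\nu_vs_v^q=\pi_v$. The substitution $x_v\mapsto s_vx_v$ therefore lets us read Definition 1 with $\nu(\xi)$ and $\|\xi\|$ in place of $\bar\xi$ and $\|\xi\|_\pi$.

### A.1 Three lemmas on the radius

Let $u\le1/12$ and $\rho=\rho(G,u)$. The first lemma is a first-occurrence argument in the style of the Lévy–Ottaviani inequality.

**Lemma 1 (Pooling rare events).** *Let $\xi^1,\dots,\xi^k$ be bounded, centered $G$-fields with $\sum_i\|\xi^i\|_*\le1/8$. Put*

$$
E_i=\{|\nu(\xi^i)|>2\rho,\ \|\xi^i\|\le1/2\}.
$$

*Then $\sum_i\mathbb P(E_i)\le2u$.*

*Proof.* Suppose not. After dropping final terms, we may assume

$$
\sum_{i<k}\mathbb P(E_i)\le2u<\sum_{i\le k}\mathbb P(E_i).
$$

Realize the fields independently, and put $\zeta=\sum_i\xi^i$ and $\zeta^i=\zeta-\xi^i$. These are bounded, centered $G$-fields of $\|\cdot\|_*$-norm at most $1/8$.

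Let $F_i$ be the event that none of $E_1,\dots,E_{i-1}$ occurs, that $\|\zeta^i\|\le1/2$, and that $|\nu(\zeta^i)|\le\rho$. Markov's inequality and Definition 1 give

$$
\mathbb P(F_i^c)\le2u+\tfrac14+u\le\tfrac12.
$$

The event $F_i$ is independent of $E_i$. The events $E_i\cap F_i$ are disjoint, and each implies $|\nu(\zeta)|>\rho$ and $\|\zeta\|\le1$. Definition 1 applied to $\zeta$ now gives $u\ge\frac12\sum_i\mathbb P(E_i)>u$, a contradiction. ∎

**Lemma 2 (Changing the confidence).** *For every integer $k\ge1$, $\rho(G,u/k)\le32k\rho(G,u)$.*

*Proof.* Let $\xi$ be as in Definition 1. Lemma 1, applied to $2k$ copies of $\xi/(16k)$, gives $2k\,\mathbb P(|\nu(\xi)|>32k\rho,\ \|\xi\|\le1)\le2u$. ∎

**Lemma 3 (The radius controls outlier mass).** *Let $p^a\ge22\rho$. Every $[0,1]$-valued $G$-field $B$ with $\mathbb E\nu(B)\le p$ satisfies $\mathbb P(\nu(B)>4p)\le2u$.*

*Proof.* Since $\|B\|^q\le\nu(B)$, we have $\|\mathbb EB\|\le\|B\|_*\le p^{1/q}$. For $j\ge2$, put

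$$
\xi^j=2^{-j-3}p^{-1/q}(B-\mathbb EB).
$$

Then $\sum_j\|\xi^j\|_*\le\sum_{j\ge2}2^{-j-2}=1/8$. On the event $2^jp<\nu(B)\le2^{j+1}p$,

$$
\|\xi^j\|\le2^{-j-3}(2^{j+1}+1)\le\tfrac12,\qquad \nu(\xi^j)>2^{-j-3}(2^j-1)p^a\ge\tfrac3{32}p^a\ge2\rho.
$$

Finitely many of these events cover $\{\nu(B)>4p\}$. Lemma 1 bounds the sum of their probabilities by $2u$. ∎

### A.2 Proof of Theorem 1

Fix a candidate and rescale so that $V_q=1$. Define $b$ from the centers $c_j$ as $\widehat b$ was defined from $\widehat c_j$. Put

$$
Y_v=s_v(X_v-b_v),\qquad d_v=s_v(\widehat b_v-b_v),\qquad \widehat Y=d+[Y-d]_{\widehat t}.
$$

Each $b_v$ is a convex combination of centers. Jensen's inequality and (2) therefore give

$$
\|Y\|_*\le1,\qquad \|d\|^q\le\sum_j\beta_j|\widehat c_j-c_j|^q. \tag{9}
$$

Moreover, $\widehat R-R=\nu(\widehat Y)-\mathbb E\nu(Y)$, and $\widehat t$ is the largest $t$ with $\|[Y-d]_t\|\le19$.

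**Step 1: a deterministic clipping level.** Set

$$
\rho=\rho(G,\varepsilon),\qquad p=(22\rho)^{1/a},\qquad T=p^{-1/q},\qquad Z=[Y]_T.
$$

Lemma 3, applied to $B_v=p|Z_v|^q$, gives $\|Z\|^q\le4$ except with probability $2\varepsilon$.

The bounded, centered field $\xi=(Z-\mathbb EZ)/5$ has $\|\xi\|_*\le1$, and $\|\xi\|\le1$ whenever $\|Z\|^q\le4$. Also $|y-[y]_T|\le T^{1-q}|y|^q=p^a|y|^q$. By Definition 1, with probability at least $1-3\varepsilon$,

$$
\|Z\|^q\le4,\qquad |\nu(Z)-\mathbb E\nu(Y)|\le5\rho+p^a. \tag{10}
$$

**Step 2: the centers.** We show that $\|d\|\le15$ on (10), apart from a further probability of at most $2\varepsilon$. In case (a), $d=0$.

In case (b), $d$ is a constant vector whose value is a median of $Y$. At least half of the entries satisfy $|Y_v|\ge\|d\|$, so (10) gives $\min(\|d\|,T)^q\le8$. Since $1/a\ge2$, we have $p\le(22/64)^2<1/8$. Thus $T^q>8$, which forces $\|d\|^q\le8$.

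In case (c), put

$$
\tau_j=\frac1{|I_j|}\sum_{v\in I_j}\mathbb E|X_v-c_j|^q,\qquad H_j=\frac{|\widehat c_j-c_j|^q}{2e\tau_j},
$$

with $H_j=0$ if $\tau_j=0$. If $H_j>w\ge1$, at least $|I_j|/2$ entries of the group satisfy $|X_v-c_j|^q>2ew\tau_j$. These events are independent, and their expected number is at most $|I_j|/(2ew)$. The Chernoff bound $\mathbb P(L\ge r)\le(e\,\mathbb EL/r)^r$ for a sum $L$ of independent indicators gives

$$
\mathbb P(H_j>w)\le w^{-|I_j|/2}\le w^{-2\Lambda}.
$$

Hence $\mathbb EH_j^\Lambda\le2$. Let $H=\sum_j\beta_j\tau_jH_j$. Since $\sum_j\beta_j\tau_j\le1$ and $\Lambda\ge1$, convexity gives $\mathbb EH^\Lambda\le2$. Thus $H\le e$ except with probability $2\varepsilon$, and then (9) gives $\|d\|^q\le2e^2<15$.

**Step 3: the empirical clipping level.** Assume (10) and $\|d\|\le15$. Clipping is 1-Lipschitz, so $\|[Y-d]_T\|\le\|Z\|+\|d\|\le19$. Hence $\widehat t\ge T$, and $\widehat Y$ agrees with $Z$ outside

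$$
U=\{v:|Y_v|>T\text{ or }|Y_v-d_v|>T\}.
$$

We have

$$
\nu(\mathbf 1_U)\le T^{-q}\big(\|Z\|^q+\|[Y-d]_T\|^q\big)\le365p,\qquad \|\widehat Y-Z\|\le15+19+4=38.
$$

Hölder's inequality and $a\le1/2$ give $|\nu(\widehat Y-Z)|\le38(365p)^a\le760p^a$. Together with (10), this yields $|\widehat R-R|\le5\rho+761p^a\le C\rho$.

The failure probability over all candidates is at most $5M\varepsilon\le\delta$. Comparing $\widehat\theta$ with the best candidate proves (5). ∎

### A.3 Proof of Proposition 1

A random sign of size $N^{1/q}$ at one vertex gives $\rho_q\ge N^{-(q-1)/q}$, so $p:=p_G$ is positive. By definition, the hypothesis of Lemma 3 holds for $p$ at some exponent. With one group, the conclusion of that lemma does not involve the exponent. Step 1 therefore proves (10) with this $p$ for every $q$. Also $p^a\le44\rho_q$ for every $q$.

The estimator is location and scale equivariant, so we may apply it to $Y$. On (10), at most $r$ entries exceed $T$ in absolute value. The two order statistics thus lie in $[-T,T]$. The Winsorized field differs from $Z$ in at most $2r$ entries, each by at most $2T$. The averages differ by at most $4rT/N\le16p^a$, so the total error is at most $5\rho_q+17p^a\le C\rho_q$. A union bound over the candidates finishes the proof. ∎

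## B PROOF OF THE PACKING BOUND

**Proof of (7).** Let $\kappa=\max_{Q_\Lambda}\nu(y)$. Linear programming duality gives $w_v\ge0$ and $\gamma_I\ge0$, indexed by vertices and independent sets, with

$$
w+\sum_I\gamma_I\mathbf 1_I\ge\nu,\qquad \sum_vw_v+\Lambda\sum_I\gamma_I\le\kappa.
$$

We may assume equality in the first relation, by lowering $w_v$ or moving weight from $I$ to $I\setminus\{v\}$. Put $\nu'=\nu-w$ and $\Gamma=\sum_I\gamma_I\le\kappa/\Lambda$.

Let $\xi$ be a bounded, centered $G$-field with $\|\xi\|_*\le1$. Set $T=\kappa^{-1/q}$ and $\zeta=[\xi]_T-\mathbb E[\xi]_T$. On $\{\|\xi\|\le1\}$, Hölder's inequality and the truncation bound give

$$
\Big|\sum_vw_v\xi_v\Big|\le\kappa^a,\qquad |\nu'(\xi-\zeta)|\le T^{1-q}\big(\|\xi\|^q+\mathbb E\|\xi\|^q\big)\le2\kappa^a.
$$

If $\Gamma=0$, we are done. Otherwise take $h=\Lambda/(2\kappa T)$, so that $|h\Gamma\zeta_v|\le1$. Following Janson (2004), apply Hölder's inequality across the sets and independence within them. Since $e^x\le1+x+x^2$ for $|x|\le1$,

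$$
\mathbb Ee^{\pm h\nu'(\zeta)}\le\prod_I\Big(\prod_{v\in I}\mathbb Ee^{\pm h\Gamma\zeta_v}\Big)^{\gamma_I/\Gamma}\le\exp\Big(h^2\Gamma\sum_v\nu'_v\mathbb E\zeta_v^2\Big)\le e^{h^2\Gamma T^{2-q}}\le e^{\Lambda/4}.
$$

As $\kappa T=\kappa^a$, Markov's inequality gives $\mathbb P(|\nu'(\zeta)|>4\kappa^a)\le2e^{-7\Lambda/4}\le\varepsilon$. Adding the three terms proves (7).

**Proof of (8).** Exactness makes $\pi_v=\sum_{j:v\in I_j}\lambda_j\cdot\beta_j/(\lambda_j|I_j|)$ a convex combination. Since $\nu_v=N^{-1/a}\pi_v^{-1/(q-1)}$, Jensen's inequality gives, for $y\ge0$,

$$
\nu(y)\le F(\beta,y):=\sum_j\beta_j^{1-1/a}z_j(y)^{1/a},\qquad z_j(y)=\frac{\lambda_j|I_j|^{1/q}y(I_j)^a}{N}.
$$

The function $F$ is continuous, convex in $\beta$ on the open simplex, and linear in $y$ on the compact convex set $Q_\Lambda$. Sion's (1958) theorem therefore permits exchanging $\inf_\beta$ and $\max_y$. Taking $\beta_j\propto z_j(y)+t$ and letting $t\downarrow0$ shows that $\inf_\beta F(\beta,y)\le(\sum_jz_j(y))^{1/a}$. Hence some $\beta$ has $\kappa\le2\Phi^{1/a}$. Theorem 1(c) and (7) give the first inequality in (8).

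The second follows from $y(I_j)\le\Lambda$. For $\beta_j\propto\lambda_j|I_j|^{1/q}$, the same constraints give $F(\beta,y)\le\Lambda/N^{\rm frac}_{\rm eff}$ directly. ∎

## C LOWER-BOUND PROOFS

**Lemma 4 (Hiding the best candidate).** *Let $M\ge2$ and $\delta\le1/100$. Let $P$ be the law of a field with risk $r$. Let $E$ be a measurable set with $P(E)\ge8\delta/M$ and $\bar x\le r-\Delta$ for all $x\in E$, where $\Delta>0$. Consider the instances in which one candidate has a deterministic field $x\in E$ and the others are independent with law $P$. On some such instance, any given rule has excess risk at least $\Delta$ with probability greater than $\delta$.*

*Proof.* Choose the special index $J$ uniformly, and draw $x$ from $P(\cdot\mid E)$. The joint density of $(J,x^1,\dots,x^M)$ with respect to counting measure times $P^{\otimes M}$ is $\mathbf 1_E(x^J)/(MP(E))$. Given the data, $J$ is therefore uniform on $\{i:x^i\in E\}$. Every rule misses $J$ with probability at least

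$$
\tfrac12\big(1-(1-P(E))^{M-1}\big)\ge\tfrac12(1-e^{-4\delta})>\delta.
$$

A miss costs at least $\Delta$. Some fixed pair $(J,x)$ thus has the stated property. ∎

**Proof of Theorem 3.** Put $u=96\varepsilon=16\delta/M\le1/12$ and $t=\rho(G,u)/2$. Lemma 2 gives $t\ge\rho(G,\varepsilon)/6144$.

By Definition 1, after a sign change if necessary, there is a centered $G$-field $\xi$ with entries bounded by some $K$, with $\mathbb E\|\xi\|_\pi^q\le1$, and with

$$
\mathbb P(\xi\in E_0)>u/2=8\delta/M,\qquad E_0=\{x\in[-K,K]^{\mathcal V}:\bar x<-t,\ \|x\|_\pi\le1\}.
$$

Apply the map $x\mapsto V_q^{1/q}(K\mathbf 1+x)$. The image of $\xi$ is a nonnegative $G$-field satisfying (2) with center $V_q^{1/q}K$. So is the image of each deterministic $x\in E_0$. Lemma 4 applies with $\Delta=V_q^{1/q}t$. ∎

**Proof of Theorem 4.** Let $y^*$ maximize (6), and put $y=y^*/(3\iota(G))$. Then $y=\sum_K\gamma_K\mathbf 1_K$ over cliques $K$, with $\sum_K\gamma_K\le\Lambda/3$.

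Activate the cliques independently with probabilities $1-e^{-\gamma_K}$, and let $B_v$ indicate that $v$ belongs to an active clique. No clique meets two disjoint sets that have no edge between them, so $B$ is a $G$-field. Moreover, $y_v/2\le\mathbb EB_v=1-e^{-y_v}\le y_v$. For $v\in I_j$, set

$$
X_v=\frac12\left(\frac{V_q|I_j|}{y(I_j)}\right)^{1/q}B_v,
$$

with $X_v=0$ if $y(I_j)=0$.

The average raw $q$-th moment in each group is at most $2^{-q}V_q$. This gives (2) with center zero, and it gives (3) by the Minkowski and Jensen inequalities. The risk is at least $\frac14V_q^{1/q}(3\iota(G))^{-a}\Phi$. Since $\varepsilon\le1/1200$,

$$
\mathbb P(X=0)\ge e^{-\Lambda/3}=\varepsilon^{1/3}\ge48\varepsilon=8\delta/M.
$$

Apply Lemma 4 with $E=\{0\}$. ∎

**Proof of Corollary 1.** With one group, $\Phi=(\max_{Q_\Lambda}y(\mathcal V)/N)^a$, and (7) gives $\rho\le7\Phi$. Comparing Theorem 4 with Theorem 1(a) gives $\rho\ge c\Phi$.

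Let $k=\lceil\Lambda\rceil$. Half the indicator of any union of $k$ cliques belongs to $Q_\Lambda$. Conversely, perfection lets us write any $y\in Q_\Lambda$ as $\sum_K\gamma_K\mathbf 1_K$ with $\sum_K\gamma_K\le k$. Draw $k$ cliques independently with probabilities $\gamma_K/k$, giving the remaining probability to the empty set. Vertex $v$ is covered with probability $1-(1-y_v/k)^k\ge y_v/2$. Hence

$$
\tfrac12\operatorname{cl}_k(G)\le\max_{Q_\Lambda}y(\mathcal V)\le2\operatorname{cl}_k(G).\qquad∎
$$

## D PROOF OF THE RANDOM-GRAPH PHASE LAW

### D.1 Properties of the graph

Let $A_{uv}=1$ if $u=v$ or $uv$ is an edge, and $A_{uv}=-1$ otherwise. Put $f(k)=k\log(eN/k)$ and $f(0)=0$. This function is increasing and concave on $[0,N]$. With probability tending to one, the following hold.

1. The clique and independence numbers lie between $\log_2N$ and $2\log_2N$ (Bollobás and Erdős, 1976).
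2. There are at least $N^2/6$ edges, and the adjacency matrix $A_G$ has least eigenvalue at least $-3\sqrt N$ (Füredi and Komlós, 1981).
3. Every $x\in\{-1,0,1\}^{\mathcal V}$ with $k$ nonzero entries satisfies $|x^\top Ax|\le5k\sqrt{f(k)}$.

To verify the third property, note that $x^\top Ax$ equals $k$ plus twice a sum of at most $k^2/2$ independent signs. By Hoeffding's inequality, this sum exceeds $2k\sqrt{f(k)}$ in absolute value with probability at most $2e^{-4f(k)}$. There are at most $(2eN/k)^k\le e^{2f(k)}$ such vectors. Finally, $\sum_{k=1}^N2e^{-2f(k)}\le2N/(eN)^2\to0$.

Fix a graph with these properties. Every exact cover has $\sum_j\lambda_j|I_j|=N$, so $\sum_j\lambda_j|I_j|^{1/q}\ge N(2\log_2N)^{-a}$. This gives $N^{\rm frac}_{\rm eff}\le2\log_2N$.

### D.2 Upper bound

Let $B$ be a $\{0,1\}$-valued $G$-field. Put $L=\sum_vB_v$ and $\sigma^2=\operatorname{Var}L$. Suppose $\mathbb EL\le\mu$, where $\log(eN)\le\mu\le N$.

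Let $D=B-B'$ for an independent copy $B'$, and let $k$ be the support size of $D$. Then $\mathbb Ek\le\min(2\mu,N)$ and $(\mathbb Ek^2)^{1/2}\le2(\mu+\sigma)$. Concavity gives $\mathbb Ef(k)\le2f(\mu)$. Since $\mathbb ED_uD_v=0$ on non-edges, property 3 and the Cauchy–Schwarz inequality yield

$$
\sigma^2=\tfrac12\mathbb E\,D^\top AD\le8(\mu+\sigma)\sqrt{f(\mu)}.
$$

Because $f(\mu)\le\mu^2$, this first gives $\sigma\le9\mu$. Substituting back,

$$
\sigma\le9\mu^{3/4}\log^{1/4}(eN/\mu). \tag{11}
$$

Now let $\xi$ be as in Definition 1, and put $L_\pm(t)=\#\{v:\pm\xi_v>t\}$. Then $\mathbb EL_\pm(t)\le\mu(t):=N\min(1,t^{-q})$. Since $\xi$ is centered,

$$
N\,\mathbb E|\bar\xi|\le\sum_\pm\int_0^\infty\mathbb E|L_\pm(t)-\mathbb EL_\pm(t)|\,dt.
$$

Set $T=(N/\log(eN))^{1/q}$. Bound the integrand by (11) for $t\le T$ and by $2\mu(t)$ for $t>T$. This gives

$$
\mathbb E|\bar\xi|\le18N^{-1/4}\left(1+\int_1^Tt^{-3q/4}(1+q\log t)^{1/4}dt\right)+\frac{4T^{1-q}}{q-1}.
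$$

If $q>4/3$, the integral is bounded in terms of $q$. If $q<4/3$, it is at most $C_qT^{1-3q/4}\log^{1/4}(eN)$, and multiplying by $N^{-1/4}$ gives $C_qT^{1-q}$. In both cases $\mathbb E|\bar\xi|\le C_qr_N$. Markov's inequality yields $\rho(G,\varepsilon)\le C_qr_N/\varepsilon$.

### D.3 Lower bound

Let $K$ be a largest clique, and take $\xi=\pm(N/|K|)^{1/q}\mathbf 1_K$ with a fair sign. Then $\|\xi\|_\pi=1$ and $|\bar\xi|=(|K|/N)^a$. Hence $\rho(G,\varepsilon)\ge(\log N/N)^a$.

For the other term we use the spectral construction familiar from the Lovász number of random graphs (Juhász, 1982). By property 2, $\Sigma=\mathrm{Id}+A_G/(3\sqrt N)$ is positive semidefinite. A centered Gaussian vector $g$ with covariance $\Sigma$ is a $G$-field with unit variances, and $\operatorname{Var}\bar g\ge1/(9\sqrt N)$. Therefore

$$
\mathbb P(|\bar g|>N^{-1/4}/6)>0.6,\qquad \mathbb P(\|g\|_\pi>2)\le\mathbb P\Big(\frac1N\sum_vg_v^2>4\Big)\le\frac14.
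$$

Clip $g/2$ at a sufficiently high level. The resulting $G$-field $\xi$ is bounded and centered, has $\mathbb E\|\xi\|_\pi^q\le1$, and satisfies

$$
\mathbb P\big(|\bar\xi|>N^{-1/4}/12,\ \|\xi\|_\pi\le1\big)>\tfrac13>\varepsilon.
$$

Thus $\rho(G,\varepsilon)\ge N^{-1/4}/12$, which completes the proof of Theorem 5. ∎
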